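\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}

\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gd}{\delta}
\newcommand{\gl}{\lambda}
\newcommand{\go}{\omega}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[A corrected induction formula for optimal quantizers]{A corrected induction formula for the optimal quantizers of a nonuniform distribution on a Sierpi\'nski carpet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be the self-similar measure with weights $\frac18,\frac18,\frac38,\frac38$ on the four-corner Sierpi\'nski carpet of ratio $\frac13$, the larger weights belonging to the two upper squares. M.~K.~Roychowdhury stated that an optimal set of $(n+1)$-means for $P$ is obtained from an optimal set of $n$-means by refining a cell of largest error. We show that this statement fails at $n=6$. We then prove that it holds for all $n\geq2$ if one refines instead a cell whose refinement lowers the error most, and that all optimal sets arise in this way. The proof makes no symmetry assumption on the optimal sets and can be checked by hand.
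\end{abstract}

\maketitle

\section{Introduction}

Quantization asks how well a probability distribution can be represented by finitely many points; see \cite{GL1} for the general theory. Let $P$ be a compactly supported Borel probability measure on $\R^2$. For a finite set $\ga\subset\R^2$, put $d(x,\ga)=\min_{a\in\ga}\|x-a\|$. The \emph{distortion error} of $\ga$ and the $n$th \emph{quantization error} of $P$ are
\[
D(\ga)=\int d(x,\ga)^2\,dP(x)\quad\text{and}\quad V_n=\inf\{D(\ga):1\leq\card(\ga)\leq n\}.
\]
A set attaining the infimum is an \emph{optimal set of $n$-means}, and $\CC_n$ is the collection of these sets. The \emph{Voronoi region}, or \emph{cell}, of $a\in\ga$ is $\{x:\|x-a\|=d(x,\ga)\}$; we identify cells that differ by a $P$-null set. The only result we take from quantization theory is the following (see \cite[Theorems 4.1 and 4.12]{GL1}).

\begin{prop}\label{basic}
If the support of $P$ is infinite, then $\CC_n\neq\emptyset$. Every $\ga\in\CC_n$ has exactly $n$ points, and each of them is the centroid of its cell. In particular, $\ga$ lies in the convex hull of the support.
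\end{prop}

Graf and Luschgy \cite{GL2} found the optimal sets for the Cantor distribution by showing that they split into optimal sets for its two halves. Kreitmeier \cite{K} treated uniform distributions on Cantor-like sets in higher dimensions, under a separation condition and a monotonicity condition on the differences of the first quantization errors. A nonuniform Cantor distribution was studied by L.~Roychowdhury \cite{R1}, and the uniform distribution on the planar Cantor dust by \c{C}\"omez and M.~K.~Roychowdhury \cite{CR}.

The work closest to ours is that of M.~K.~Roychowdhury \cite{R2}, who considered the measure $P$ of the abstract. He introduced three ways of refining a set of points. His main theorem asserts that, for every $n\geq2$, refining an optimal set of $n$-means at a cell of largest error gives an optimal set of $(n+1)$-means. \emph{That assertion is false, so it cannot be proved as stated.} Applied to the unique optimal set of six-means, the rule gives error $\frac{35}{2592}$ on the unit square, whereas $V_7=\frac{33}{2592}$.

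In this paper we keep the three refinements of \cite{R2} and change the choice of the cell. Theorem~\ref{main} proves the corrected induction formula for all $n\geq2$, together with its converse, the value of $V_n$, and the number of optimal sets. Propositions~\ref{two} and~\ref{three} settle $n=2$ and $n=3$. Proposition~\ref{split} shows that, for $n\geq4$, an optimal set splits among the four basic squares. Section~4 contains the counterexample. We use no result of \cite{R2}, where the small cases rest on symmetry assumptions and the proof of the splitting is not completed.

In place of a case analysis of the positions of all the points, we use inequalities that involve one point at a time. Each point is charged a price, and a point lying between the basic squares divides its price among them. Several of our tools are known. Prices and the lower bound of Lemma~\ref{dual} come from linear programming duality for facility location \cite{JV}. Such bounds certify optimal clusterings in \cite{ABC}, and Gou and Long \cite{GoL} apply one to Gaussian quantizers. Lemma~\ref{round} is the Edmundson--Madansky form of Jensen's inequality \cite{M}, and choosing the largest decrease first is classical marginal analysis \cite{F}.

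\section{Preliminaries}

To simplify the arithmetic we work on $J=[-3,3]^2$. Errors on the unit square, as in \cite{R2}, are ours divided by $36$. Let $I=\{1,2,3,4\}$ and $S_i(x)=\frac13x+t_i$, where $t_1,\dots,t_4$ are $(-2,-2)$, $(2,-2)$, $(-2,2)$, $(2,2)$. From now on, $P$ is the probability measure with
\[
P=\sum_{i\in I}p_i\,P\circ S_i^{-1},\qquad (p_1,p_2,p_3,p_4)=(\tfrac18,\tfrac18,\tfrac38,\tfrac38),
\]
and $S$ is its support (see \cite{H}). Put $r_i=p_i/9$, so that $r_1=r_2=\frac1{72}$ and $r_3=r_4=\frac1{24}$. For a word $\go=\go_1\cdots\go_k$ over $I$, possibly empty, write $S_\go=S_{\go_1}\circ\dots\circ S_{\go_k}$, $J_\go=S_\go(J)$ and $r_\go=r_{\go_1}\cdots r_{\go_k}$. The centroids of $J_\go$ and $J_\go\cup J_\tau$ are denoted by $a(\go)$ and $a(\go,\tau)$.

A random vector $X=(X_1,X_2)$ with law $P$ is given by $\sum_{k\geq0}3^{-k}t_{i_k}$, where the $i_k$ are independent with law $(p_i)$. Hence $X_1$ and $X_2$ are independent, $X_1$ is symmetric, $1\leq|X_1|\leq3$, and
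\[
E|X_1|=2,\qquad c:=E(X)=(0,\tfrac32),\qquad \operatorname{Var}X_1=\tfrac92,\qquad \operatorname{Var}X_2=\tfrac{27}8.
\]
Thus $\gb_1=\{c\}$ is the only optimal set of one-mean, and $V_1=\frac{63}8$. Put
\begin{align*}
\gb_2&=\{a(1,3),a(2,4)\}=\{(\pm2,\tfrac32)\},\\
\gb_3&=\{a(1,2),a(3),a(4)\}=\{(0,-\tfrac32),(\pm2,\tfrac52)\},\\
\gb_4&=\{a(1),a(2),a(3),a(4)\}=\{(\pm2,-\tfrac32),(\pm2,\tfrac52)\}.
\end{align*}
The cells of these sets are the ones indicated by the notation, and their errors are $\frac{31}8$, $\frac{15}8$ and $\frac78$. So $D(\gb_j)-D(\gb_{j+1})=2^{3-j}$ for $j=1,2,3$.

Define the \emph{standard sets} recursively: $\gb_1,\gb_2,\gb_3$ are standard, and $\bigcup_iS_i(\ga_i)$ is standard whenever $\ga_1,\dots,\ga_4$ are. A \emph{step} is a pair $(\go,j)$ with $j\in\{1,2,3\}$. It replaces $S_\go(\gb_j)$ by $S_\go(\gb_{j+1})$, and its \emph{gain} is
\[
g(\go,j)=2^{3-j}r_\go.
\]
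The \emph{predecessor} of $(\go,j)$ is $(\go,j-1)$ if $j>1$, and that of $(\go i,1)$ is $(\go,3)$. A finite set of steps is \emph{closed} if it contains the predecessors of its members. Performing the steps of a closed set $T$, starting from $\gb_1$, gives a set $\ga_T$.

\begin{lemma}\label{standard}
The map $T\mapsto\ga_T$ is a bijection from the closed sets onto the standard sets. Moreover, $\card(\ga_T)=1+\card(T)$ and $D(\ga_T)=V_1-\sum_{(\go,j)\in T}g(\go,j)$.
\end{lemma}

\begin{proof}
By induction, every point of $S$ is at distance less than $6$ from every standard set. The squares $J_i$ are at least $2$ apart. So, if $\ga=\bigcup_iS_i(\ga_i)$ with each $\ga_i$ standard, the points of $S\cap J_i$ have their nearest points in $S_i(\ga_i)=\ga\cap J_i$, and
\begin{equation}\label{add}
D(\ga)=\sum_ir_iD(\ga_i).
\end{equation}
The closed sets not containing $(\emptyset,3)$ give $\gb_1,\gb_2,\gb_3$. Any other closed set consists of the three steps $(\emptyset,j)$ and four closed sets with the letters $1,\dots,4$ prefixed. The lemma follows by induction.
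\end{proof}

\begin{note}\label{greedy}
List the gains of all steps, with multiplicity, as $g_1\geq g_2\geq\cdots$. The list begins
\[
4,\ 2,\ 1,\ \tfrac16,\ \tfrac16,\ \tfrac1{12},\ \tfrac1{12},\ \tfrac1{18},\ \tfrac1{18},\ \tfrac1{24},\ \tfrac1{24},\ \dots.
\]
Call a set of $n-1$ steps \emph{greedy} if its gains are $g_1,\dots,g_{n-1}$. A step has smaller gain than its predecessor, so greedy sets are closed. Hence the least error of a standard set with $n$ points is
\[
U_n:=V_1-g_1-\dots-g_{n-1},
\]
and $\ga_T$ attains it exactly when $T$ is greedy. For a \emph{price} $\gl>0$, put $F(\gl)=\min_n(U_n+\gl n)$. Then $F(g_n)=U_n+ng_n$, and $F(\gl)=U_3+3\gl$ for $1\leq\gl\leq2$. Since $F(\gl)$ is the minimum of $D(\ga)+\gl\card(\ga)$ over standard sets, \eqref{add} gives
\begin{equation}\label{F}
F(\gl)\leq\sum_ir_iF(\gl/r_i).
\end{equation}
\end{note}

We need two tools for lower bounds. Write $t_+=\max\{t,0\}$ and $d(x,\emptyset)=\infty$. For bounded Borel functions $b$ and $u$ on $S$, put
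\[
D_b(\ga)=\int\min\{b(x),d(x,\ga)^2\}\,dP,\qquad \Phi_u(z)=\int\big(u(x)-\|x-z\|^2\big)_+\,dP.
\]

\begin{lemma}\label{dual}
If $u\leq b$, then $D(\ga)\geq D_b(\ga)\geq\int u\,dP-\sum_{z\in\ga}\Phi_u(z)$ for every finite set $\ga$.
\end{lemma}

\begin{proof}
Integrate $\min\{u(x),d(x,\ga)^2\}\geq u(x)-\sum_{z\in\ga}(u(x)-\|x-z\|^2)_+$.
\end{proof}

\begin{lemma}\label{round}
Let $Y$ be a random vector with finitely many values and $E(Y\mid X)=X$. For a real function $K$ on the range of $Y$, put $u(x)=\|x\|^2+E(K(Y)-\|Y\|^2\mid X=x)$. Then
\[
u(x)\leq E(K(Y)\mid X=x)\quad\text{and}\quad\Phi_u(z)\leq E\big(K(Y)-\|Y-z\|^2\big)_+.
\]
\end{lemma}

\begin{proof}
We have $u(X)-\|X-z\|^2=E(K(Y)-\|Y-z\|^2\mid X)$. Both claims now follow from Jensen's inequality.
\end{proof}

We obtain $Y$ by \emph{rounding} each coordinate of $X$, independently and without bias, to its two neighbors in a finite grid. The laws we need are found from the masses and means of the intervals $\pm[1,\frac53]$ and $\pm[\frac73,3]$. On the grid $\{-3,-2,-1,1,2,3\}$, the rounding of $X_1$ is uniform and that of $X_2$ has weights $\frac1{32}(1,2,5,3,6,15)$. On $\{-3,-1,1,3\}$, the rounding of $X_2$ has weights $\frac1{16}(1,3,3,9)$.

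\section{Optimal sets of $n$-means for all $n\geq2$}

We begin with $n=2$ and $n=3$. Each case also supplies a function for use in Lemma~\ref{dual}.

\begin{prop}\label{two}
The only optimal set of two-means is $\gb_2$. Moreover, $u_2(x):=\|x-c\|^2+4$ satisfies $\Phi_{u_2}\leq4$ on $\R^2$.
\end{prop}

\begin{proof}
Let $\kappa\geq0$ and $t\in\R$. Since $X_1$ is symmetric and $|X_1|\in[1,3]$ has mean $2$, convexity gives
\[
E|\kappa X_1+t|=E\max\{\kappa|X_1|,|t|\}\leq\tfrac12\max\{\kappa,|t|\}+\tfrac12\max\{3\kappa,|t|\}\leq\sqrt{4\kappa^2+t^2}.
\]
The last inequality holds because its left side is $2\kappa$, $\frac12(3\kappa+|t|)$ or $|t|$. It is strict if $\kappa t\neq0$.

Write a two-point set as $\ga=\{c+m\pm\rho e\}$, with $\|e\|=1$ and $\rho>0$, and put $A=E|e\cdot(X-c-m)|$. Then
\[
D(\ga)=V_1+\|m\|^2+\rho^2-2\rho A\geq V_1+\|m\|^2-A^2.
\]
Apply the first inequality, given $X_2$, with $\kappa=|e_1|$ and $t=e_2(X_2-\frac32)-e\cdot m$. With Jensen's inequality it yields
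\[
A^2\leq4e_1^2+\tfrac{27}8e_2^2+(e\cdot m)^2\leq4+\|m\|^2.
\]
Thus $D(\ga)\geq V_1-4=D(\gb_2)$. Equality forces $e_2=0$ and $|e\cdot m|=\|m\|$, then $t=0$, and hence $m=0$ and $\rho=A=2$. So $\ga=\gb_2$.

Next fix $z$, and let $B=\{x:u_2(x)>\|x-z\|^2\}$ have mass $p>0$ and centroid $c+v$. Then
\[
\Phi_{u_2}(z)=p\big(4+2v\cdot(z-c)-\|z-c\|^2\big)\leq4p+p\|v\|^2.
\]
If $p=1$, then $v=0$. Otherwise the centroids of $B$ and its complement have error at most $V_1-p\|v\|^2/(1-p)$, so $p\|v\|^2\leq4(1-p)$ by the first part. In both cases $\Phi_{u_2}(z)\leq4$.
\end{proof}

\begin{prop}\label{three}
There is a function $u_3\leq\min\{18,\max\{u_2,9\}\}$ on $S$ such that
\[
\int u_3\,dP=U_3+3\cdot\tfrac{19}{12}\qquad\text{and}\qquad\Phi_{u_3}(z)\leq\tfrac{19}{12}\quad\text{for }z\in J,
\]
with equality only if $z\in\gb_3$. Consequently, the only optimal set of three-means is $\gb_3$.
\end{prop}

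\begin{proof}
Round $X$ to $Y\in\{\pm1,\pm2,\pm3\}\times\{\pm1,\pm3\}$. A grid point $(p,q)$ has probability $\frac1{96},\frac3{96},\frac3{96},\frac9{96}$ for $q=-3,-1,1,3$, respectively. Let $u_3$ be the function of Lemma~\ref{round} for
\[
K(p,-3)=18,\quad K(p,-1)=8.75,\ 9,\ 11.25\ \text{ for }|p|=1,2,3,\quad K(p,1)=\tfrac{41}9,\quad K(p,3)=6.
\]
Then $\int u_3\,dP=E K(Y)-(E\|Y\|^2-E\|X\|^2)=\frac{688}{96}-\frac{13}{24}=\frac{53}8$, as required. On $J_3\cup J_4$ we have $u_3\leq6$. If $x\in S$ and $x_2=-1-2t$ with $0\leq t\leq1$, then $u_3(x)\leq11.25+6.75t\leq18$, while $u_2(x)\geq11.25+10t$.

Let $z=(s,y)\in J$. Fix a row $q$ and put $\eta=(y-q)^2$. Selecting the positive terms and then maximizing over $s$, we get
\begin{equation}\label{row}
\sum_p\big(K(p,q)-(p-s)^2-\eta\big)_+\leq\max_{0\leq j\leq6}(H_j-j\eta).
\end{equation}
Here $H_0=0$, and $H_j$ is the maximum of $\sum_{p\in A}(K(p,q)-p^2)+\frac1j(\sum_{p\in A}p)^2$ over the $j$-element subsets $A$ of $\{\pm1,\pm2,\pm3\}$. In a row where $K$ is constant, $jK-H_j$ equals $0,\ 0.5,\ 2,\ 8.75,\ 17.2,\ 28$ for $j=1,\dots,6$. In the row $q=-1$, the $H_j$ are $11.25,\ 19.75,\ 27,\ 29,\ 29.55,\ 30$. So $H_j\leq h_1+\dots+h_j$, where $(h_1,\dots,h_6)$ is
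\[
(18,18,18,18,4,4),\qquad(11.25,\,8.7,\,8.7,\,0.45,\,0.45,\,0.45),\qquad(K,K,K-2,0,0,0)
\]
for $q=-3$, $q=-1$ and $q>0$, respectively. Hence \eqref{row} is at most $\sum_j(h_j-\eta)_+$. Adding the rows gives
\[
96\,\Phi_{u_3}(z)\leq\varphi(y):=\sum_{k=1}^9m_k\big(d_k-(y-q_k)^2\big)_+,
\]
where
\[
\begin{array}{c|ccccccccc}
k&1&2&3&4&5&6&7&8&9\\\hline
q_k&-3&-3&-1&-1&-1&1&1&3&3\\
m_k&4&2&3&6&9&6&3&18&9\\
d_k&18&4&11.25&8.7&0.45&41/9&23/9&6&4
\end{array}
\]
At $y=-3$ the positive terms are those with $k\leq4$. As $y$ increases to $3$, terms enter and leave at the points $q_k\pm\sqrt{d_k}$. Between these points, $\varphi(y)=-My^2+2Ny+C\leq C+N^2/M$. The following table lists all the pieces; only its first and last columns are rounded.
\[
\begin{array}{r|l|r|r|r|r}
\text{from }y=&\text{change}&M&N&C&C+N^2/M\\\hline
-3&&15&-27&102.95&151.55\\
-1.67&5\text{ enters}&24&-36&98&152\\
-1.13&6\text{ enters}&30&-30&358/3&149.33\\
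-1&2\text{ leaves}&28&-24&388/3&149.90\\
-0.60&7\text{ enters}&31&-21&134&148.23\\
-0.33&5\text{ leaves}&22&-12&138.95&145.50\\
0.55&8\text{ enters}&40&42&84.95&129.05\\
1&9\text{ enters}&49&69&39.95&137.11\\
1.24&1\text{ leaves}&45&81&3.95&149.75\\
1.95&4\text{ leaves}&39&87&-42.25&151.83\\
2.35&3\text{ leaves}&36&90&-73&152\\
2.60&7\text{ leaves}&33&87&-233/3&151.70
\end{array}
\]
The two entries $152$ are exact. Thus $\Phi_{u_3}(z)\leq\frac{152}{96}=\frac{19}{12}$, and equality requires $y=-\frac32$ or $y=\frac52$. In the first case, equality in \eqref{row} for $q=-3$ forces $j=6$ and $s=0$. In the second, equality for $q=3$ forces $A=\pm\{1,2,3\}$ and $s=\pm2$. So $z\in\gb_3$. The last assertion follows from Proposition~\ref{basic} and Lemma~\ref{dual}.
\end{proof}

For $n\geq4$ we divide the price of a point among the four basic squares. Define
\[
\theta(\gd)=\begin{cases}1-\gd^2/18,&0\leq\gd\leq3,\\(6-\gd)_+^2/18,&\gd\geq3,\end{cases}
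\qquad\qquad\Theta(\ga)=\sum_{z\in\ga}\theta(d(z,J)),
\]
where $d(z,J)$ is the distance from $z$ to $J$.

\begin{lemma}\label{unity}
For every finite set $\ga\subset J$, we have $\sum_i\Theta(S_i^{-1}\ga)\leq\card(\ga)$.
\end{lemma}

\begin{proof}
The function $\log\theta(\sqrt t)$ vanishes at $0$. Its derivative is $-1/(18-t)$ on $[0,9]$ and $-1/(\sqrt t(6-\sqrt t))$ on $[9,36)$, so it is concave and hence subadditive. Therefore $\theta(\sqrt{\sigma^2+\tau^2})\leq\theta(\sigma)\theta(\tau)$ for $\sigma,\tau\geq0$.

For $z\in J$, let $\sigma_\pm$ and $\tau_\pm$ be three times the distances of $z_1$ and $z_2$ from $\pm[1,3]$. Either $\sigma_++\sigma_-=6$, or one of $\sigma_\pm$ is $0$ and the other is at least $6$. So $\theta(\sigma_+)+\theta(\sigma_-)=1$, and likewise for $\tau_\pm$. The four distances $d(S_i^{-1}z,J)$ are the numbers $(\sigma_\pm^2+\tau_\pm^2)^{1/2}$, so their $\theta$-values add up to at most $1$.
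\end{proof}

\begin{lemma}\label{far}
Let $3\leq\gd<6$. If $z_1=3+\gd$ or $z_2=-3-\gd$, then $\Phi_{u_2}(z)<2\theta(\gd)$.
\end{lemma}

\begin{proof}
Round both coordinates of $X$ to $\{\pm1,\pm2,\pm3\}$ and take $K=u_2$ in Lemma~\ref{round}. Since $u_2(x)-\|x\|^2$ is affine, this gives
\[
\Phi_{u_2}(z)\leq\Psi(\gd^2):=E(\tau+2\xi v-v^2)_+,\qquad \tau=4+(d_0-w)^2-(\gd+w)^2.
\]
Here $w$ and $d_0$ are the distances of $Y$ and $c$ from the relevant side of $J$, and $\xi$ and $v$ are the components of $Y-c$ and $z-c$ parallel to that side. Thus $d_0=3$ for the right side and $d_0=\frac92$ for the bottom side, and $w$ and $\xi$ are independent. Fix $v$. The function $\Psi(t)$ is convex, because $-(\sqrt t+w)^2$ is. It vanishes for $t\geq33.25=\max_Ju_2$.

Given $w$, the integrand is positive on a tail $A$ of the distribution of $\xi$. Its conditional expectation is therefore at most
\[
\psi(\tau)=\max_{A}\ \Pr(A)\big(\tau+E(\xi\mid A)^2\big)_+,
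\]
where $A$ runs over the nonempty upper and lower tails. This vanishes for $\tau\leq-\frac{81}4$ on the right side and for $\tau\leq-9$ on the bottom side. At $t=9$ and $t=22$ the nonzero contributions are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c|c}
\text{side}&t&w&\text{probability}&\tau&\psi(\tau)\\\hline
\text{right}&9&0,\ 1,\ 2&\frac16,\ \frac16,\ \frac16&4,\ -8,\ -20&4,\ \frac{241}{384},\ \frac1{128}\\
\text{right}&22&0&\frac16&-9&\frac{205}{384}\\
\text{bottom}&9&0,\ 1&\frac1{32},\ \frac1{16}&\frac{61}4,\ \frac14&\frac{61}4,\ \frac{13}6\\
\text{bottom}&22&0&\frac1{32}&\frac94&\frac{25}8
\end{array}
\]
For both sides, $\Psi(9)<0.8$ and $\Psi(22)<0.1$. By convexity, $\Psi(t)<\frac1{18}(24-t)$ on $[9,22]$ and $\Psi(t)<\frac2{225}(\frac{100}3-t)$ on $[22,33.25]$. At $t=\gd^2$, these two bounds equal $2\theta(\gd)-\frac16(\gd-4)^2$ and $2\theta(\gd)-\frac3{25}(\gd-\frac{50}9)^2$.
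\end{proof}

We next show that a basic square gains nothing from outside points, even at their reduced price. Since $P$ is invariant under $x_1\mapsto-x_1$, it is enough to treat $i=1$ and $i=3$. Note that $S_1^{-1}(J)=[-3,15]^2$ extends $J$ to the right and upward, and $S_3^{-1}(J)=[-3,15]\times[-15,3]$ extends it to the right and downward. We truncate the squared distance at a function $b$ on $S$, chosen as follows:
\begin{enumerate}
\item[(a)] $b=18$, if $i\in\{1,3\}$ and $0<\gl\leq\frac32$;
\item[(b)] $b=\max\{u_2,9\}$, if $i=3$ and $2\leq\gl\leq4$;
\item[(c)] $b=\max\{u_2,h\}$, if $i=1$ and $2\leq\gl\leq12$, where $h=49$ on $J_1$, $h=9$ on $\{x_1\geq\frac73\}$, and $h=18$ elsewhere.
\end{enumerate}

\begin{lemma}\label{move}
In each of the cases {\rm(a)--(c)}, let $\ga\subset S_i^{-1}(J)$ be finite and let $z\in\ga\setminus J$. Let $z'$ be the point of $J$ nearest to $z$, and put $\gd=\|z-z'\|$. If $\gd\geq6$, then $\|x-z\|^2>b(x)$ on $S$. If $\gd<6$, then either deleting $z$ or replacing it by $z'$ strictly decreases $D_b(\ga)+\gl\Theta(\ga)$.
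\end{lemma}

\begin{proof}
Write $z=z'+\gd e$. For $x\in J$,
\begin{equation}\label{proj}
\|x-z\|^2=\|x-z'\|^2+\gd^2+2\gd\,e\cdot(z'-x),\qquad e\cdot(z'-x)\geq0.
\end{equation}
Let $n_1,n_2$ be the two directions in which $S_i^{-1}(J)$ extends $J$. Either $e$ is one of them, or $z'$ is the corresponding corner and $e=e_1n_1+e_2n_2$ with $e_1,e_2>0$. In the latter case $e_j\geq e_j^2$, so \eqref{proj} gives
\begin{equation}\label{corner}
\|x-z\|^2\geq\sum_{j=1}^2e_j^2\,\|x-(z'+\gd n_j)\|^2.
\end{equation}
Suppose $\gd\geq6$. We have $b<36$, except on $J_1$ in case (c), and there $\|x-z\|\geq10$. This proves the first claim.

Now let $\gd<6$. Put $f(x)=\min\{b(x),d(x,\ga\setminus\{z\})^2\}$. Adding a point $y$ to $\ga\setminus\{z\}$ lowers $D_b$ by exactly $\Phi_f(y)$. With $m=\max\{\gl,\Phi_f(z')\}$, it suffices to prove
\begin{equation}\label{key}
\Phi_f(z)<\theta(\gd)\,m,
\end{equation}
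because then $\gl\theta(\gd)-\Phi_f(z)>\theta(\gd)(\gl-m)\geq\gl-m=\min\{0,\gl-\Phi_f(z')\}$.

If $\gd<3$ and $t=\gd^2/9$, then \eqref{proj} gives $\|x-z\|^2\geq(1-t)\|x-z'\|^2+t\|x-(z'+3e)\|^2$. Hence $\Phi_f(z)\leq(1-t)m+t\Phi_f(z'+3e)$. As $\theta(\gd)=1-t+t\theta(3)$, we may assume $\gd\geq3$. In the same way, \eqref{corner} lets us assume $e\in\{n_1,n_2\}$. Two possibilities remain.

Suppose we are in case (b), or in case (c) with $e$ pointing to the right. Then $\|x-z\|^2\geq9$ on $S$. In case (c) we even have $\|x-z\|^2\geq h(x)$, since $S$ has no point with $\frac53<x_1<\frac73$. So Lemma~\ref{far} gives $\Phi_f(z)\leq\Phi_b(z)=\Phi_{u_2}(z)<2\theta(\gd)\leq\theta(\gd)m$.

Suppose we are in case (a), or in case (c) with $e$ pointing upward. Then $f(x)\leq18$ wherever $f(x)>\|x-z\|^2$. Indeed, in case (c) we have $b\leq18$ on $J_3\cup J_4$ and $b\leq49\leq\|x-z\|^2$ on $J_1\cup J_2$. At any such point $x\neq z'$, the number $\gamma=f(x)-\|x-z'\|^2$ lies in $(0,18)$, so
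\[
f(x)-\|x-z\|^2\leq\gamma-\gd^2<(1-\gd^2/18)\gamma\leq\theta(\gd)\gamma.
\]
Thus $\Phi_f(z)=0$ or $\Phi_f(z)<\theta(\gd)\Phi_f(z')$, and \eqref{key} follows.
\end{proof}

\begin{lemma}\label{local}
Let $i\in I$ and $0<\gl\leq1/(6r_i)$. For every finite set $\ga\subset S_i^{-1}(J)$,
\begin{equation}\label{B}
D_{162}(\ga)+\gl\Theta(\ga)\geq F(\gl).
\end{equation}
If equality holds, then $d(x,\ga)=d(x,\ga\cap J)$ for $P$-almost every $x$.
\end{lemma}

\begin{proof}
By reflection, assume $i\in\{1,3\}$. In the cases (a)--(c) it suffices to show that
\begin{equation}\label{A}
D_b(\gb)+\gl k\geq F(\gl)\quad\text{for every }\gb\subset J\text{ with }k\geq0\text{ points}.
\end{equation}
Indeed, $b<162$, and Lemma~\ref{move} removes the points of $\ga\setminus J$ one at a time, which gives \eqref{B}. If equality holds, then $d(x,\ga)^2\leq b(x)$ almost everywhere, and every $z\in\ga\setminus J$ has $d(z,J)\geq6$. By Lemma~\ref{move}, such a point $z$ is almost never a nearest point.

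First let $\gl\geq2$, so that $b\geq u_2$ and $b\geq u_3$. For $k=1,2$, Lemma~\ref{dual} with $u_2$ gives $D_b(\gb)\geq V_1+4-4k=U_k$. For $k\geq3$, the same lemma with $u_3$ gives
\begin{equation}\label{viathree}
D_b(\gb)+\gl k\geq U_3+\tfrac{19}{12}(3-k)+\gl k\geq U_3+3\gl.
\end{equation}
For $k=0$ it is enough that $\int b\,dP\geq V_1+\gl$. In case (b) this follows from $b\geq u_2$. In case (c), the mean of $u_2$ on $\{x_1\geq\frac73\}$ is at least $4+\frac{49}9+\frac{27}8>12$, so $\int b\,dP\geq\frac18\cdot49+\frac14\cdot12+\frac58\cdot18>V_1+12$. This proves the lemma for $\gl\geq2$.

Now suppose the lemma holds, for every $i$, at all admissible prices that are at least $t$, where $t\leq2$. Let $t/24\leq\gl\leq\frac16$ and let $\gb\subset J$ be finite. By self-similarity, $D_{18}(\gb)=\sum_ir_iD_{162}(S_i^{-1}\gb)$. As $\gl/r_i\geq t$, Lemma~\ref{unity} and \eqref{F} give
\begin{equation}\label{chain}
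D_{18}(\gb)+\gl\card(\gb)\geq\sum_ir_i\Big(D_{162}(S_i^{-1}\gb)+\frac{\gl}{r_i}\Theta(S_i^{-1}\gb)\Big)\geq\sum_ir_iF(\gl/r_i)\geq F(\gl).
\end{equation}
So \eqref{A} holds with $b=18$ for $t/24\leq\gl\leq\frac16$. It also holds for $\frac16\leq\gl\leq\frac32$: for $k\leq3$ the inequalities \eqref{viathree} are valid, and for $k\geq4$ the case $\gl=\frac16=g_4$ gives $D_{18}(\gb)+\gl k\geq U_4+4\gl$.

The lemma therefore holds for $t/24\leq\gl\leq\frac32$. Both sides of \eqref{B} are affine in $\gl$ on $[\frac32,2]$, so the inequality and its equality statement extend to that interval. We have replaced $t$ by $t/24$, and induction completes the proof.
\end{proof}

\begin{prop}\label{split}
Let $n\geq4$ and $\ga\in\CC_n$. Then $\ga=\bigcup_iS_i(\ga_i)$, where each $\ga_i$ is an optimal set of $n_i$-means for some $n_i\geq1$.
\end{prop}

\begin{proof}
Take $\gl=g_n\leq\frac16$. We have $\ga\subset J$ and $D_{18}(\ga)+\gl n\leq U_n+\gl n=F(\gl)$, so equality holds throughout \eqref{chain} for $\gb=\ga$. By Lemma~\ref{local}, almost every point of $J_i$ has a nearest point in $\ga\cap J_i$. Hence the sets $\ga_i=S_i^{-1}(\ga\cap J_i)$ are nonempty and $D(\ga)=\sum_ir_iD(\ga_i)$.

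A point of $\ga$ outside $\bigcup_iJ_i$ could be deleted without changing the error, contrary to Proposition~\ref{basic}. Finally, $D(\bigcup_iS_i(\ga_i'))\leq\sum_ir_iD(\ga_i')$ for arbitrary nonempty finite sets $\ga_i'$. So each $\ga_i$ must be optimal for its cardinality.
\end{proof}

We can now state the corrected induction formula. Let $\ga$ be a standard set and $a\in\ga$. The cell of $a$ determines a step, and $\Delta(a)$ denotes the gain of that step:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c}
\text{cell of }a&\text{step}&\Delta(a)&\text{replacement}\\\hline
J_\go&(\go,1)&4r_\go&a(\go)\ \to\ a(\go1,\go3),\ a(\go2,\go4)\\\hline
J_{\go1}\cup J_{\go3}&(\go,2)&2r_\go&a(\go1,\go3),\ a(\go2,\go4)\\
\text{or }J_{\go2}\cup J_{\go4}&&&\to\ a(\go1,\go2),\ a(\go3),\ a(\go4)\\\hline
J_{\go1}\cup J_{\go2}&(\go,3)&r_\go&a(\go1,\go2)\ \to\ a(\go1),\ a(\go2)
\end{array}
\]

\begin{theorem}\label{main}
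Let $n\geq2$.
\begin{enumerate}
\item[$(i)$] The optimal sets of $n$-means are exactly the sets $\ga_T$, where $T$ is a greedy set of $n-1$ steps. In particular, $V_n=V_1-g_1-\dots-g_{n-1}$.
\item[$(ii)$] For $\ga_n\in\CC_n$, let $W(\ga_n)$ be the set of points of $\ga_n$ at which $\Delta$ is largest. For $a\in W(\ga_n)$, let $\ga_{n+1}(a)$ be obtained from $\ga_n$ by the replacement in the table. Then $\ga_{n+1}(a)$ is an optimal set of $(n+1)$-means, and
\[
\CC_{n+1}=\bigcup_{\ga_n\in\CC_n}\{\ga_{n+1}(a):a\in W(\ga_n)\}.
\]
\item[$(iii)$] If exactly $k$ steps have gain greater than $g_{n-1}$, and exactly $m$ have gain equal to $g_{n-1}$, then $\card(\CC_n)=\binom{m}{n-1-k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every optimal set is standard. For at most three points this was shown in Section~2 and Propositions~\ref{two} and~\ref{three}, and for more points it follows by induction from Proposition~\ref{split}. Since optimal sets exist, Lemma~\ref{standard} and Note~\ref{greedy} give $(i)$ and $(iii)$.

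Let $\ga_n=\ga_T$ with $T$ greedy. The steps determined by the points of $\ga_n$ lie outside $T$, so their gains are at most $g_n$. Any step outside $T$ with gain $g_n$ has its predecessor in $T$, and is therefore determined by a point of $\ga_n$. Thus the sets $\ga_{n+1}(a)$ with $a\in W(\ga_n)$ correspond exactly to the greedy sets of $n$ steps that contain $T$. Every greedy set of $n$ steps contains a greedy set of $n-1$ steps, and $(ii)$ follows.
\end{proof}

\section{Some results and observations}

The main theorem of \cite{R2} uses the same replacements as Theorem~\ref{main}$(ii)$. It defines $W(\ga_n)$, however, by maximizing the error $\tilde E(a)$ of the cell of $a$, that is, the integral of $\|x-a\|^2$ over that cell. For the three kinds of cells, $\tilde E(a)$ equals $\frac{63}8r_\go$, $\frac{31}{16}r_\go$ and $\frac{39}{32}r_\go$, while $\Delta(a)$ equals $4r_\go$, $2r_\go$ and $r_\go$. These are not proportional, and the two orderings can disagree, contrary to the comparison lemma that precedes the theorem in \cite{R2}.

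\begin{prop}\label{counter}
Refining a cell of largest error in the optimal set of six-means does not give an optimal set of seven-means.
\end{prop}

\begin{proof}
By Theorem~\ref{main}, the only optimal set of six-means is
\[
\ga_6=\{a(1),\,a(2),\,a(31,33),\,a(32,34),\,a(41,43),\,a(42,44)\},
\]
with error $\frac{39}{72}$. Its first two cells have error $\frac{42}{384}$ each, and the other four have error $\frac{31}{384}$ each. So the rule refines $J_1$ or $J_2$, which gains $\frac1{18}$ and leaves the error $\frac{35}{72}$. Replacing $a(31,33)$ and $a(32,34)$ by $a(31,32)$, $a(33)$ and $a(34)$ gains $\frac1{12}$ and leaves the error $\frac{33}{72}$.
\end{proof}

The following table compares the two rules. The errors are those on the unit square, multiplied by $2592$.
\[
\begin{array}{l|ccccccc}
n&4&5&6&7&8&9&10\\\hline
\text{error from the rule of \cite{R2}}&63&51&39&35&31&25&19\\
\text{quantization error}&63&51&39&33&27&23&19\\
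\text{number of optimal sets}&1&2&1&2&1&2&1
\end{array}
\]

\begin{remark}
The discrepancy can be seen without Section~3. In \cite[Section~4]{R2} the induction formula yields $V_8=\frac{31}{2592}$ on the unit square. By \eqref{add}, the eight-point set $\{a(1),a(2)\}\cup S_3(\gb_3)\cup S_4(\gb_3)$ has, on that scale, the smaller error
\[
\tfrac1{36}\big(\tfrac2{72}\cdot\tfrac{63}8+\tfrac2{24}\cdot\tfrac{15}8\big)=\tfrac{27}{2592}.
\]
\end{remark}

\begin{thebibliography}{ABC}

\bibitem[ABC]{ABC} P. Awasthi, A.S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward, \emph{Relax, no need to round: integrality of clustering formulations}, arXiv:1408.4045.

\bibitem[CR]{CR} D. \c{C}\"omez and M.K. Roychowdhury, \emph{Quantization for uniform distributions of Cantor dusts on $\R^2$}, arXiv:1511.01990.

\bibitem[F]{F} B. Fox, \emph{Discrete optimization via marginal analysis}, Management Sci. 13 (1966), 210--216.

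\bibitem[GoL]{GoL} Y. Gou and C. Long, \emph{The optimal three-point quantizer of the standard Gaussian}, arXiv:2611.36858.

\bibitem[GL1]{GL1} S. Graf and H. Luschgy, \emph{Foundations of quantization for probability distributions}, Lecture Notes in Mathematics 1730, Springer, Berlin, 2000.

\bibitem[GL2]{GL2} S. Graf and H. Luschgy, \emph{The quantization of the Cantor distribution}, Math. Nachr. 183 (1997), 113--133.

\bibitem[H]{H} J. Hutchinson, \emph{Fractals and self-similarity}, Indiana Univ. Math. J. 30 (1981), 713--747.

\bibitem[JV]{JV} K. Jain and V.V. Vazirani, \emph{Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation}, J. ACM 48 (2001), 274--296.

\bibitem[K]{K} W. Kreitmeier, \emph{Optimal quantization for uniform distributions on Cantor-like sets}, Acta Appl. Math. 105 (2009), 339--372.

\bibitem[M]{M} A. Madansky, \emph{Bounds on the expectation of a convex function of a multivariate random variable}, Ann. Math. Statist. 30 (1959), 743--746.

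\bibitem[R1]{R1} L. Roychowdhury, \emph{Optimal quantization for nonuniform Cantor distributions}, arXiv:1512.00379.

\bibitem[R2]{R2} M.K. Roychowdhury, \emph{Optimal quantizers for a nonuniform distribution on a Sierpi\'nski carpet}, in Applied Analysis, Optimization and Soft Computing (ICNAAO-2021), Springer Proceedings in Mathematics \& Statistics; arXiv:1605.02281.

\end{thebibliography}

\end{document}
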